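\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Imag}{Im}

\begin{document}

\title{Tight Regret Bounds for Deterministic Own-Report Weight Updates under Strategic Human Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hao and Duan aggregate the feedback of $N$ strategic labelers, who maximize their cumulative weights, with regret $O(\sqrt{T\ln N})$ over $T$ time slots of $m$ prompts each. We determine how far this can be improved by truthful mechanisms of the same kind: those that multiply each weight by a common deterministic function of the labeler's own current report and the current outcomes. If labelers regard prompts as independent, the optimal worst-case regret of a fixed update rule is $\Theta(\min\{T,\ln N+m^{-3/4}\sqrt{T\ln N}\})$. An explicit rule that scores the whole batch jointly attains it, whereas applying their update prompt by prompt gives only the factor $m^{-1/2}$. If beliefs may be correlated within a slot, batching does not help and their rule is order-optimal among fixed rules. In both cases, letting the rule vary with time replaces $\sqrt{T\ln N}$ in the optimal regret by $\ln N\sqrt{T/\ln(NT)}$, which is attained with increasing step sizes.
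\end{abstract}

\section{Introduction}

Large language models (LLMs) are commonly fine-tuned on human comparisons between pairs of responses \cite{ouyang}. When this process runs online, the system repeatedly sends a batch of prompts to its labelers and must decide how much to trust each of them.

Labelers who value their influence may misreport to gain that trust. Hao and Duan \cite{hao} model this by letting each labeler maximize his cumulative weight. They multiply his weight by a decreasing linear function of his mean squared error, as in the Prod algorithm \cite{prod}, and prove truthfulness and regret $O(\sqrt{T\ln N})$. Their extended version \cite{hao2} keeps the order $\sqrt T$. The bound does not improve with the batch size $m$. It is also far from the regret $2\ln N$ that exponential weights achieve with honest labelers \cite{kw}, although exponential weights are not truthful \cite{hao2}. This leads to our first question:
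\begin{itemize}
\item \textit{Q1. How much regret is unavoidable if the linear update may be replaced by any truthful function of the same inputs?}
\end{itemize}

The closest work is that of Roughgarden and Schrijvers (2017) \cite{rs}, who study this class of updates for one event per slot and identify the truthful ones with proper scoring rules. They also note that such updates resist collusion. Their lower bounds concern the absolute loss. Freeman \textit{et al.} (2020) \cite{freeman}, Frongillo \textit{et al.} (2021) \cite{frongillo} and Komiyama \textit{et al.} (2025) \cite{komiyama} study experts who value normalized weights instead, and Mortazavi \textit{et al.} (2024) \cite{mortazavi} prove a lower bound for one bandit algorithm in that model. Gravin \textit{et al.} (2016) \cite{gravin} give lower bounds for multiplicative weights with linear losses and no incentives. These results do not answer Q1, where any growth of the regret with $T$ has to come from truthfulness.

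In the scoring rule literature, Hartline \textit{et al.} (2020) \cite{hartline} show that scoring several questions separately can be a poor way to motivate effort. Our objective is different, but their finding suggests a second question:
\begin{itemize}
\item \textit{Q2. Can a truthful update reduce the regret by scoring a slot's prompts jointly, and by how much?}
\end{itemize}

We answer both questions up to universal constants, for all $N$, $T$ and $m$. The central fact is that, for independent prompts, the closest a truthful update can come to exponential weights with a small step size $\eta$ is $\Theta(\eta^2/m^{3/2})$, measured on the logarithmic scale. Table~\ref{tab} lists the resulting regrets. The lower bounds need no continuity or separability assumption. They cover deterministic multiplicative updates that are the same for all labelers and use only a labeler's own current report and the current outcomes. They do not cover randomized updates, or updates that use other labelers' reports or earlier feedback.

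\begin{table}[t]
\caption{Tight orders of worst-case regret, each to be increased by $\ln N$ and capped at $T$. If prompts may be correlated, set $m=1$ in the last two rows.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\hline
Truthful update (independent prompts) & Regret\\
\hline
Linear rule of \cite{hao}, best fixed step size & $\sqrt{T\ln N}$\\
The same, applied prompt by prompt & $m^{-1/2}\sqrt{T\ln N}$\\
Best fixed rule & $m^{-3/4}\sqrt{T\ln N}$\\
Best time-varying rule & $m^{-3/4}\ln N\sqrt{T/\ln(NT)}$\\
\hline
\end{tabular}
\end{table}

\section{System Model and Problem Formulation}

We first recall the model of \cite{hao} with a fixed batch size, and then define the mechanisms under study.

\subsection{System Model of Online Feedback Aggregation}

There are $N\ge2$ labelers and $T\ge1$ time slots. Each slot has $m\ge1$ prompts, each with two candidate responses, and runs in three stages.

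\textit{Stage I. Feedback:} Labeler $i$ has a private preference $b_i^t\in[0,1]^m$. Its $j$th entry is his probability that the first response to prompt $j$ is the better one. He reports $r_i^t\in[0,1]^m$.

\textit{Stage II. Aggregation:} The system holds weights $w_i^t>0$, with $w_i^1=1$, and fine-tunes the LLM on
\[
q^t=\sum_{i=1}^N\pi_i^t r_i^t,\qquad \pi_i^t=\frac{w_i^t}{\sum_k w_k^t}.
\]

\textit{Stage III. Reweighing:} The realized preferences, or outcomes, $y^t\in\{0,1\}^m$ are revealed and the weights are updated.

Labeler $i$ maximizes the expectation of $\sum_{t=1}^T w_i^t$. Write $|\cdot|$ for the Euclidean norm and $\ell(r,y)=|r-y|^2/m$. The system's regret is
\begin{equation}\label{regret}
\sum_{t=1}^T\ell(q^t,y^t)-\min_i\sum_{t=1}^T\ell(b_i^t,y^t).
\end{equation}

\subsection{Weight-Update Mechanisms and Truthfulness}

The following extends \cite[Definition 2]{rs} to batches.

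\begin{definition}[Weight-Update Mechanism]\label{def:class}
A \emph{rule} is any function $S:[0,1]^m\times\{0,1\}^m\to(0,\infty)$. A weight-update mechanism fixes rules $S_1,\dots,S_T$, which may depend on $N,T,m$, and sets
\[
w_i^{t+1}=w_i^t\,S_t(r_i^t,y^t).
\]
It is \emph{stationary} if all $S_t$ are equal.
\end{definition}

Labeler $i$ believes that $y^t$ follows a law with mean $b_i^t$. These laws do not depend on earlier reports or outcomes, and he regards different slots as independent. The model of \cite{hao} specifies only the marginals within a slot, so we treat both natural readings. With \emph{independent prompts}, the law with mean $b$ is the product law $P_b$, and we put $\kappa=m$. With \emph{correlated prompts}, every law is permitted, and we put $\kappa=1$.

\begin{definition}[Truthfulness]
A mechanism is truthful if, for all permitted beliefs, reporting $r_i^t=b_i^t$ in every slot maximizes labeler $i$'s expected utility. A rule $S$ is \emph{proper} if $\E S(b,y)\ge\E S(r,y)$ for every $r$ and every permitted law of $y$, where $b$ is its mean.
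\end{definition}

If a labeler is truthful after slot $t<T$, his expected utility from later slots is $w_i^t\,\E S_t(r_i^t,y^t)$ times a positive constant. By backward induction, a mechanism is truthful exactly when $S_1,\dots,S_{T-1}$ are proper. The rule $S_T$ has no effect, so we take it to be proper too. For a truthful mechanism, $R$ denotes the supremum of \eqref{regret} over all sequences of preferences and outcomes, with $r_i^t=b_i^t$.

\section{Regret Lower Bounds and Two Benchmark Schemes}

In this section we answer Q1 and then evaluate two benchmarks. All proofs are in the Appendix.

\subsection{The Distortion Forced by Truthfulness}

We measure the distance of a rule from exponential weights as follows.

\begin{definition}[Distortion]
The distortion of $S$ at step size $\eta>0$ is
\[
\Delta(S,\eta)=\sup_{r,r',y}\Big[\ln\frac{S(r,y)}{S(r',y)}+\eta\ell(r,y)-\eta\ell(r',y)\Big].
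\]
\end{definition}

A factor depending only on $y$ changes neither the aggregation nor the distortion, although it does change incentives. The analysis of Kivinen and Warmuth \cite{kw} shows that small distortion suffices for small regret.

\begin{lemma}\label{lem:kw}
A truthful stationary mechanism with rule $S$ has $R\le(\ln N+T\Delta(S,\eta))/\eta$ for every $\eta\in(0,1/2]$.
\end{lemma}

Our main lemma limits how small the distortion can be.

\begin{lemma}\label{lem:key}
If $S$ is proper for independent prompts and $0<\eta\le4$, then $\Delta(S,\eta)\ge\eta^2/(300\,m^{3/2})$.
\end{lemma}

The exponent $3/2$ has a simple source. Exponential weights give a labeler a marginal gain of order $\eta^2/m^2$ from exaggerating on one prompt, hence $\eta^2/m$ from exaggerating on all of them. A correction of size $\varepsilon$ can offset only about $\varepsilon\sqrt m$ of this, because a sum of $m$ independent outcomes fluctuates by $\sqrt m$. The proof must also show that no factor depending on $y$ removes the gain.

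We turn distortion into regret by making the system follow an over-rewarded group of labelers. Define
\begin{align*}
\rho_{\rm s}&=\min\big\{T,\ \ln N+\kappa^{-3/4}\sqrt{T\ln N}\big\},\\
\rho_{\rm v}&=\min\big\{T,\ \ln N+\kappa^{-3/4}\ln N\sqrt{T/\ln(NT)}\big\}.
\end{align*}

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ such that, in either belief model, every truthful weight-update mechanism has $R\ge c\rho_{\rm v}$. If it is stationary, then $R\ge c\rho_{\rm s}$.
\end{theorem}

\subsection{Benchmarks: Per-Slot and Per-Prompt Linear Updates}

Benchmark 1 is the rule $1-\alpha\ell(r,y)$ of \cite{hao}, with $0<\alpha<1$. It is proper even for correlated prompts. Benchmark 2 applies it to each prompt in turn, giving $\prod_j(1-\frac\alpha m(r_j-y_j)^2)$ with $0<\alpha<m$. It is proper for independent prompts.

\begin{proposition}\label{prop:bench}
With the best fixed $\alpha$, benchmark 1 has $R=\Theta(\min\{T,\sqrt{T\ln N}\})$ for every $m$, and benchmark 2 has $R=\Theta(\min\{T,\ln N+\sqrt{T\ln N/m}\})$.
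\end{proposition}

Thus the analysis in \cite{hao} is tight, and that mechanism is order-optimal among stationary ones for correlated prompts. For independent prompts, neither benchmark matches Theorem~\ref{thm:lower}.

\section{Corrected Exponential Mechanism: Design and Analysis}

We first design a rule that matches Lemma~\ref{lem:key}, and then choose its step sizes.

\subsection{Mechanism Design}

Let $\tau=\eta/m$. Under exponential weights, the marginal gain from misreporting at preference $r$ is the vector $g(r)=2\tau\,\E_{y\sim P_r}[e^{-\tau|r-y|^2}(y-r)]$. Explicitly,
\begin{equation}\label{g}
g_j(r)=2\tau\,r_j(1-r_j)\,\psi(r_j)\prod_{l\ne j}\phi(r_l),
\end{equation}
where
\begin{align*}
\psi(p)&=e^{-\tau(1-p)^2}-e^{-\tau p^2},\\
\phi(p)&=pe^{-\tau(1-p)^2}+(1-p)e^{-\tau p^2}.
\end{align*}
Adding $g(r)\cdot(y-r)$ to the rule cancels this gain, but that term can be as large as order $\eta^2/m$. We instead add a uniformly small function with the same linear part. It is the imaginary part of a Riesz-type product, a classical device in Fourier analysis \cite{sz}.

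\begin{definition}[Corrected Exponential Rule]\label{def:rule}
Let $0<\eta\le1/8$, $\lambda=\eta^2/m^{3/2}$ and $\iota=\sqrt{-1}$. For independent prompts, set
\[
S^\eta(r,y)=e^{-\eta\ell(r,y)}+\lambda\Imag\prod_{j=1}^m\Big(1+\frac{\iota\, g_j(r)(y_j-r_j)}{\lambda}\Big).
\]
For correlated prompts, let $S^\eta=1-\eta\ell$ be the rule of \cite{hao}.
\end{definition}

The rule takes $O(m)$ operations to evaluate. It deters all misreports, large as well as small.

\begin{proposition}\label{prop:rule}
In either belief model, $S^\eta$ is positive, and every permitted law with mean $b$ satisfies
\[
\E S^\eta(b,y)-\E S^\eta(r,y)\ge\tfrac{\tau}{8}|r-b|^2 .
\]
Moreover $\Delta(S^\eta,\eta)\le3\eta^2/\kappa^{3/2}$, and $\ln S^\eta+\eta\ell$ is Lipschitz in $r$ with constant $8\eta^2/(\kappa\sqrt m)$.
\end{proposition}

\subsection{Regret Analysis}

\begin{theorem}\label{thm:upper}
In either belief model, the following mechanisms are truthful.

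(a) With $S_t=S^\eta$ and $\eta=\min\{\frac18,\kappa^{3/4}\sqrt{\ln N/(3T)}\}$,
\[
R\le8\ln N+2\kappa^{-3/4}\sqrt{3T\ln N}.
\]

(b) For $T\ge2$, with $S_t=S^{\eta_t}$, $\eta_t=\bar\eta/(2-t/T)$ and $\bar\eta=\min\{\frac18,\kappa^{3/4}\sqrt{\ln T/(24T)}\}$,
\[
R\le16\ln N+\frac{10\ln N}{\kappa^{3/4}}\sqrt{\frac{T}{\ln T}}+\frac{25\,T^{1/8}\ln T}{\sqrt\kappa}.
\]

Consequently, the optimal regret of truthful weight-update mechanisms is $\Theta(\rho_{\rm v})$, and that of stationary ones is $\Theta(\rho_{\rm s})$.
\end{theorem}

For $m=50$ independent prompts, the batch size simulated in \cite{hao}, part (a) gives $R\le8\ln N+0.19\sqrt{T\ln N}$. The bound proved there is about $2.12\sqrt{T\ln N}$. Part (b) shows that even the linear rule achieves $o(\sqrt T)$ regret for fixed $N$ if its step size slowly doubles. The distortion is costly only while the best labeler has a tiny share, and in those slots an increasing step size contributes a negative term to the regret bound. Such negative terms have been used before in bandit learning \cite{corral}.

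\section{Conclusion}

We have determined the optimal regret of truthful deterministic own-report weight updates. With independent prompts, joint scoring reduces the leading term by a factor of order $m^{3/4}$. Varying the rule over time saves a further factor of order $\sqrt{\ln(NT)/\ln N}$, with or without independence. Neither saving can be improved within Definition~\ref{def:class}.

\onecolumn
\appendix

\subsection{Proof of Lemma~\ref{lem:kw}}

Let $\tau=\eta/m$. Since $|r-y|^2\le m$ and $\eta\le1/2$,
\begin{equation}\label{hess}
\nabla_r^2e^{-\eta\ell(r,y)}=e^{-\eta\ell(r,y)}\big(4\tau^2(r-y)(r-y)^\top-2\tau I\big)\preceq-2\tau(1-2\eta)e^{-\eta}I\preceq0 .
\end{equation}
Write $\Delta=\Delta(S,\eta)$. For any labeler $i$, Jensen's inequality gives
\[
\frac{\pi_i^t}{\pi_i^{t+1}}=\sum_k\pi_k^t\frac{S(r_k^t,y^t)}{S(r_i^t,y^t)}\le e^{\Delta+\eta\ell(r_i^t,y^t)}\sum_k\pi_k^te^{-\eta\ell(r_k^t,y^t)}\le e^{\Delta+\eta\ell(r_i^t,y^t)-\eta\ell(q^t,y^t)} .
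\]
Hence
\begin{equation}\label{onestep}
\ell(q^t,y^t)-\ell(r_i^t,y^t)\le\frac1\eta\ln\frac{\pi_i^{t+1}}{\pi_i^t}+\frac\Delta\eta .
\end{equation}
Sum over $t$ and use $\pi_i^1=1/N$ and $\pi_i^{T+1}\le1$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:key}}

Let $\tau=\eta/m$ and $\varepsilon=\Delta(S,\eta)$. We must show that $\varepsilon\ge\tau^2\sqrt m/300$. Since $\tau\sqrt m\le4$, we may assume $\varepsilon<\tau/64\le1/16$. With $c(y)=\inf_r[\ln S(r,y)+\eta\ell(r,y)]$ we have
\[
S(r,y)=\exp\big(c(y)-\tau|r-y|^2+d(r,y)\big),\qquad 0\le d\le\varepsilon .
\]
In particular $S$ is bounded. For $r\in(0,1)^m$ define
\[
V(r)=\sum_yP_r(y)S(r,y),\qquad V_0(r)=\sum_yP_r(y)e^{c(y)-\tau|r-y|^2},
\]
so that $0\le\ln V-\ln V_0\le\varepsilon$. Let $\nu$ and $\mu$ be the laws on $\{0,1\}^m$ proportional to the summands of $V(r)$ and $V_0(r)$, respectively, and let $\bar y=\E_\mu y$. All three depend on $r$.

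\textit{Step 1: $\bar y$ is close to $r$.} Apply properness to preference $r$ and report $\bar y$, and then Jensen's inequality:
\[
e^\varepsilon V_0(r)\ge V(r)\ge\sum_yP_r(y)S(\bar y,y)\ge V_0(r)\,\E_\mu e^{\tau|r-y|^2-\tau|\bar y-y|^2}\ge V_0(r)\,e^{\tau|r-\bar y|^2}.
\]
Therefore
\begin{equation}\label{close}
|\bar y-r|^2\le\varepsilon/\tau<1/64 .
\end{equation}

\textit{Step 2: an upper bound along each diagonal.} Fix $\sigma\in\{-1,1\}^m$. For $a\in[0,1/4]$ let $r=r(a)=\frac12\one+a\sigma$ and $v=\frac14-a^2$. Put $X=\sigma\cdot y$, and let primes denote derivatives in $a$. We have $(\ln P_r(y))'=(X-\sigma\cdot r)/v$ and $(-\tau|r-y|^2)'=2\tau(X-\sigma\cdot r)$. Thus
\begin{equation}\label{derivs}
(\ln V_0)'=(1/v+2\tau)(\E_\mu X-\sigma\cdot r),\qquad (\E_\mu X)'=(1/v+2\tau)\Var_\mu X .
\end{equation}
For $V$ we use the usual envelope argument for proper rules \cite{savage}. By properness, $V(r(a))=\max_{s}\sum_yP_{r(a)}(y)S(s,y)$, which is Lipschitz in $a$ because $S$ is bounded. The smooth function $a\mapsto\sum_yP_{r(a)}(y)S(r(a_0),y)$ touches it from below at $a_0$. So $(\ln V)'=(\E_\nu X-\sigma\cdot r)/v$ almost everywhere, and hence
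\[
2\tau\,\sigma\cdot(\bar y-r)=(\ln V_0-\ln V)'+(\E_\nu X-\E_\mu X)/v\qquad\text{almost everywhere}.
\]
Since $1\le e^d\le1+2\varepsilon$, we have $\E_\nu X-\E_\mu X=\Cov_\mu(e^d,X)/\E_\mu e^d\le\varepsilon\sqrt{\Var_\mu X}$. The range of $X$ has length $m$, so \eqref{derivs} gives $\int_0^{1/4}v^{-1}\Var_\mu X\,da\le m$. Also $\int_0^{1/4}v^{-1}da=\ln3$. Integrating and using the Cauchy--Schwarz inequality,
\begin{equation}\label{diag}
2\tau\int_0^{1/4}\sigma\cdot(\bar y-r)\,da\le\varepsilon\big(1+\sqrt{m\ln3}\big).
\end{equation}

\textit{Step 3: a lower bound on average over diagonals.} Let $p=\frac12+a$ and $\logit x=\ln\frac{x}{1-x}$. Because $y_j^2=y_j$, the law $\mu$ is proportional to $e^{c(y)+\theta\sigma\cdot y}$ with $\theta=\logit p+2\tau a$. Fix $j$ and all signs except $\sigma_j$. Then $\logit\bar y_j=\theta\sigma_j+h$, where $h$ does not depend on $\sigma_j$. Let $\delta_\pm$ be the value of $\bar y_j-r_j$ when $\sigma_j=\pm1$. Subtracting the two cases eliminates $h$:
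\[
\big[\logit(p+\delta_+)-\logit p\big]-\big[\logit(1-p+\delta_-)-\logit(1-p)\big]=4\tau a .
\]
By \eqref{close}, all four arguments lie in $[1/8,7/8]$, where the second derivative of $\logit$ is at most $64$ in absolute value. Its first derivative equals $1/v$ at both $p$ and $1-p$. Taylor's theorem gives $4\tau a\le(\delta_+-\delta_-)/v+32(\delta_+^2+\delta_-^2)$. As $3/16\le v\le1/4$,
\[
\frac{\delta_+-\delta_-}{2}\ge\frac38\tau a-8\cdot\frac{\delta_+^2+\delta_-^2}{2}.
\]
Average over the other signs, sum over $j$, and use \eqref{close}. For uniformly random $\sigma$ this yields
\[
\E_\sigma[\sigma\cdot(\bar y-r)]\ge\tfrac38m\tau a-8\varepsilon/\tau .
\]
Averaging \eqref{diag} over $\sigma$ now gives $3m\tau^2/128-4\varepsilon\le\varepsilon(1+\sqrt{m\ln3})$. Hence $3m\tau^2/128\le7\varepsilon\sqrt m$, which implies the claim. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}

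For correlated prompts, restrict reports and outcomes to multiples of $\one$. Perfectly correlated beliefs are permitted, so this gives a truthful mechanism for one prompt with no larger regret. It therefore suffices to treat independent prompts, with $\kappa=m$.

As in \cite{gravin}, we use two groups of labelers. Let $A=\{1\}$ and $B=\{2,\dots,N\}$, with total shares $\pi_A$ and $\pi_B$. Put $\Lambda=\ln(\pi_B/\pi_A)$. Initially $\Lambda=\ln(N-1)\ge0$, and always $\pi_A\le e^{-\Lambda}$. A \emph{move} in slot $t$ consists of an outcome $y$ and preferences $r_A,r_B$ for the two groups. Its \emph{effect} is the pair
\[
u=\ln S_t(r_B,y)-\ln S_t(r_A,y),\qquad z=\ell(r_B,y)-\ell(r_A,y)\in[-1,1].
\]
The move adds $u$ to $\Lambda$. Each coordinate of the aggregate $q$ is within $\pi_A$ of that of $r_B$, so
\begin{equation}\label{gain}
\ell(q,y)-\ell(r_A,y)\ge z-2\pi_A .
\end{equation}
In every slot that a construction below does not use, we take $r_A=r_B$. This changes neither $\Lambda$ nor the regret.

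To \emph{blame} a group $G$ means that $y=\zero$, group $G$ reports $\one$, and the other group reports $\zero$. The system then loses $\pi_G^2$. Let $\eta_t=\ln S_t(\zero,\zero)-\ln S_t(\one,\zero)$, which is nonnegative by properness. Blaming $A$ has effect $(\eta_t,-1)$, and blaming $B$ has effect $(-\eta_t,1)$. Blaming the heavier group once shows that $R\ge1/4$. We may assume $R\le T/200$, and so $T\ge50$.

\textit{Step 1: most $\eta_t$ are neither small nor large.} Let $n_0=\lfloor9R\rfloor+1\le13R$ and $\eta_*=\ln N/n_0$, so that
\begin{equation}\label{etastar}
1/\eta_*\le13R/\ln N .
\end{equation}
Suppose that $n_0$ slots have $\eta_t<\eta_*$, and blame $B$ in each of them. Throughout, $\Lambda\ge\ln(N-1)-\ln N\ge-\ln2$, so $\pi_B\ge1/3$. The regret is then at least $n_0/9>R$, a contradiction. So at most $9R$ slots have $\eta_t<\eta_*$.

Next take $2k$ slots with $\eta_t>4$, group them into consecutive pairs, and blame the heavier group in each slot. Each move changes $\Lambda$ by more than $4$, so at least one slot of each pair starts with $|\Lambda|>2$. Each pair costs the system at least $\frac14+(1+e^{-2})^{-2}>1+\frac1{40}$, while the better group loses at most $k$ in total. Hence $k\le40R$, and at most $80R+1$ slots have $\eta_t>4$.

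Call a slot \emph{regular} if $\eta_*\le\eta_t\le4$. There are at least $T-89R-1\ge T/2$ regular slots. In particular $\eta_*\le4$, and \eqref{etastar} gives $R\ge\ln N/52$. This accounts for the term $\ln N$ in both bounds.

For a regular slot, let $\gamma_t=\eta_t/(400m^{3/2})\le1/100$. By Lemma~\ref{lem:key} with $\eta=\eta_t$, the slot has a \emph{biased move}, whose effect $(u_t,z_t)$ satisfies
\begin{equation}\label{biased}
u_t\ge\eta_t(\gamma_t-z_t).
\end{equation}

\textit{Step 2: stationary mechanisms.} Here every slot is regular, and we drop the index $t$. Let $n=\lfloor T/7\rfloor$ and $k=\lfloor n(2+\gamma-z)\rfloor\in[n,4n]$. Blame $A$ for $2n$ slots, play the biased move for $n$ slots, and blame $B$ for $k$ slots. The second coordinates of the effects sum to $-2n+nz+k\ge n\gamma-1$.

The $j$th slot of the first phase starts with $\Lambda\ge(j-1)\eta$. By \eqref{biased}, the second phase has $\Lambda\ge n\eta$ throughout and ends with $\Lambda\ge k\eta$. So the $j$th slot of the third phase starts with $\Lambda\ge(k-j+1)\eta$. Over the three phases,
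\[
\sum\pi_A\le1+2\sum_{j\ge1}e^{-j\eta}+ne^{-n\eta}\le1+3/\eta .
\]
By \eqref{gain}, $R\ge n\gamma-3-6/\eta$. Now $3\le12R$, and $1/\eta\le13R/\ln N\le19R$ by \eqref{etastar}. Therefore
\[
127R\ge n\gamma\ge\frac{T}{14}\cdot\frac{\ln N}{5200\,R\,m^{3/2}},
\]
that is, $R=\Omega(m^{-3/4}\sqrt{T\ln N})$.

\textit{Step 3: general mechanisms.} Let $k=\lceil(\ln T+18)/\eta_*\rceil$ and $\gamma_*=\eta_*/(400m^{3/2})$. We claim that
\begin{equation}\label{tvclaim}
R\ge(T/2-k)\gamma_*/3-k-6 .
\end{equation}
This is trivial if $k\ge T/2$. Otherwise, blame $A$ in the first $k$ regular slots. Afterwards $\Lambda\ge\ln T+18$, and the regret against $A$ is at least $-k$. For each remaining regular slot consider
\[
C_t=\big\{(-\eta_t,1),\ (\eta_t,-1),\ (\eta_t(\gamma_t-z_t),z_t)\big\}.
\]
For each point of $C_t$ there is a move whose $u$ is at least the first coordinate and whose $z$ equals the second. The convex hull of $C_t$ contains
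\[
\frac13\big(\eta_t(\gamma_t-z_t),z_t\big)+\frac23\cdot\frac{\gamma_t-z_t}{2}(-\eta_t,1)=(0,\gamma_t/3).
\]

We round these mixtures by the method of B\'ar\'any and Grinberg \cite{bg}. Process the slots in order, giving each new slot a distribution on $C_t$ with mean $(0,\gamma_t/3)$. Suppose that three of the current distributions are not point masses. The perturbations of these three that stay on their supports and preserve each total mass form a space of dimension at least three. Some nonzero perturbation therefore preserves both coordinates of the sum of the means. Follow it until a probability vanishes, and repeat until at most two distributions are not point masses. After the last slot, round the remaining ones arbitrarily.

A point mass is never changed. Hence each prefix sum of the selected points differs from the corresponding sum of the $(0,\gamma_t/3)$ only through the later rounding of at most two slots. Each $C_t$ has width at most $9$ in the first coordinate and $2$ in the second, so the errors are at most $18$ and $4$. Play the selected moves. Then $\Lambda\ge\ln T$ and $\pi_A\le1/T$ throughout, and \eqref{gain} gives \eqref{tvclaim}.

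Since $\gamma_*\le1$, \eqref{tvclaim} implies $R+2k+6\ge T\gamma_*/6$. By \eqref{etastar} and $R\ge1/4$, the left side is $O(R\ln(NT)/\ln N)$ and the right side is $\Omega(T\ln N/(Rm^{3/2}))$. Thus $R=\Omega(m^{-3/4}\ln N\sqrt{T/\ln(NT)})$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:bench}}

For $0\le x\le1/2$ we have $-x^2\le\ln(1-x)+x\le0$. So for $\alpha\le1/2$, the distortion at step size $\alpha$ is at most $\alpha^2$ for benchmark 1 and $\alpha^2/m$ for benchmark 2. Optimizing $\alpha$ in Lemma~\ref{lem:kw} and using $R\le T$ gives both upper bounds.

The lower bound for benchmark 1 is Theorem~\ref{thm:lower} with $\kappa=1$. For benchmark 2, the quantity $\eta_t$ in the preceding proof is $\eta=-m\ln(1-\alpha/m)$. Taking $y=r'=\zero$ and $r=\one/\sqrt2$ shows that, for $\eta\le4$,
\[
\Delta(S,\eta)\ge m\ln\cosh\frac{\eta}{2m}\ge\frac{\eta^2}{16m},
\]
where we used $\ln\cosh s\ge\ln(1+s^2/2)\ge s^2/4$ on $[0,2]$. So \eqref{biased} holds with $\gamma=\eta/(400m)$, and Steps 1 and 2 of that proof apply with $m$ in place of $m^{3/2}$. \hfill$\blacksquare$

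\subsection{Proof of Proposition~\ref{prop:rule}}

Write $D=S^\eta-e^{-\eta\ell}$, $\delta=\eta^2/\kappa^{3/2}$ and $L=\eta^2/(\kappa\sqrt m)$. Note that $e^{1/8}<8/7$ and that $\ell$ is $(2/\sqrt m)$-Lipschitz in $r$. In each belief model we prove the incentive inequality together with
\begin{equation}\label{Dbounds}
|D|\le\tfrac87\delta,\qquad |D(r,y)-D(r',y)|\le6L|r-r'| .
\end{equation}

\textit{Correlated prompts.} The expected loss from reporting $r$ is exactly $\tau|r-b|^2$. The function $D=1-\eta\ell-e^{-\eta\ell}$ satisfies $|D|\le\eta^2/2$ and $|\partial D/\partial\ell|\le\eta^2$, which gives \eqref{Dbounds}.

\textit{Independent prompts.} Here $\delta=L=\lambda=\tau^2\sqrt m$. On $[0,1]$ we have $|\psi|\le\tau$, $|\psi'|\le2\tau$, $0<\phi\le1$ and $|\phi'(p)|=|\psi(p)|(1+2\tau p(1-p))\le2\tau$. By \eqref{g}, $|g_j|\le\tau^2/2$, $|\partial_jg_j|\le3\tau^2$, and $|\partial_lg_j|\le\tau^3$ for $l\ne j$. The Jacobian of $g$ thus has operator norm at most $3\tau^2+m\tau^3\le4\tau^2$, and
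\begin{equation}\label{gbounds}
|g(r)|\le\lambda/2,\qquad|g(r)-g(r')|\le4\tau^2|r-r'| .
\end{equation}
Let $F(x)=\prod_j(1+\iota x_j)$ on the real ball $|x|\le1/2$. Any subproduct has modulus at most $e^{|x|^2/2}<8/7$. So $F$ and its first and second partial derivatives are bounded by $8/7$. For $s\in[0,1]^m$ put $x_j(r,s)=g_j(r)(s_j-r_j)/\lambda$. This vector lies in the ball by \eqref{gbounds}, and $D(r,y)=\lambda\Imag F(x(r,y))$. Moreover,
\[
\|x(r,y)-x(r',y)\|_1\le\frac{\sqrt m\,|g(r)-g(r')|+|g(r')|\,|r-r'|}{\lambda}\le\frac92|r-r'| ,
\]
and \eqref{Dbounds} follows.

Now let $y\sim P_b$. By independence, $\E D(r,y)=\lambda\Imag F(x(r,b))$, which vanishes at $r=b$. By Cauchy--Schwarz, $\|x(r,b)\|_1\le|r-b|/2$. Expanding $F$ at the origin gives
\[
\E D(r,y)\le\lambda\sum_jx_j(r,b)+\frac{4\lambda}{7}\|x(r,b)\|_1^2\le g(r)\cdot(b-r)+\frac\lambda7|r-b|^2 .
\]
The function $r\mapsto\E e^{-\eta\ell(r,y)}$ has gradient $g(b)$ at $r=b$. Since $(1-2\eta)e^{-\eta}\ge21/32$, \eqref{hess} gives
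\[
\E e^{-\eta\ell(r,y)}-\E e^{-\eta\ell(b,y)}\le g(b)\cdot(r-b)-\tfrac{21}{32}\tau|r-b|^2 .
\]
Add the last two inequalities, and use \eqref{gbounds} and $\tau\le\tau\sqrt m\le1/8$:
\[
\E S^\eta(r,y)-\E S^\eta(b,y)\le\Big(4\tau+\frac{\tau\sqrt m}{7}-\frac{21}{32}\Big)\tau|r-b|^2\le-\frac\tau8|r-b|^2 .
\]

\textit{Positivity and distortion.} In both models $S^\eta=e^{-\eta\ell}(1+e^{\eta\ell}D)$. The function $e^{\eta\ell}$ is at most $8/7$ and is $\frac{2}{7\sqrt m}$-Lipschitz. By \eqref{Dbounds} and $\delta/\sqrt m\le L$, the function $e^{\eta\ell}D$ is $7.2L$-Lipschitz and at most $1.31\delta<0.03$ in absolute value. So $S^\eta>0$. Since $\ln(1+x)$ is $1.04$-Lipschitz for $|x|\le0.03$, the function $\ln S^\eta+\eta\ell=\ln(1+e^{\eta\ell}D)$ is $8L$-Lipschitz and varies by at most $3\delta$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:upper}}

Truthfulness follows from Proposition~\ref{prop:rule}. With Lemma~\ref{lem:kw}, it also gives $R\le\ln N/\eta+3\eta T/\kappa^{3/2}$ for the stationary mechanism, and substituting $\eta$ proves (a).

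For (b) we first sharpen \eqref{onestep}. Fix a labeler $i$ and a slot, and drop the index $t$. Let $\ell_k=\ell(r_k,y)$, $d_k=\ln S^\eta(r_k,y)+\eta\ell_k$, $L=\eta^2/(\kappa\sqrt m)$ and $Q=\sum_k\pi_k|r_k-q|^2$. By \eqref{hess} and the triangle inequality, respectively,
\[
\sum_k\pi_ke^{-\eta\ell_k}\le e^{-\eta\ell(q,y)}-\frac\tau2Q,\qquad \sum_k\pi_k|r_k-r_i|\le\sqrt Q+|q-r_i|\le2\sqrt{Q/\pi_i}.
\]
By Proposition~\ref{prop:rule}, $|d_k-d_i|\le1$ and $e^{d_k-d_i}\le1+2|d_k-d_i|\le1+16L|r_k-r_i|$. Therefore
\[
\sum_k\pi_ke^{-\eta\ell_k+d_k-d_i}\le e^{-\eta\ell(q,y)}-\frac\tau2Q+32L\sqrt{\frac Q{\pi_i}}\le e^{-\eta\ell(q,y)}+\frac{512L^2}{\tau\pi_i}\le\exp\Big(-\eta\ell(q,y)+\frac{600\eta^3}{\kappa^2\pi_i}\Big).
\]
Here we maximized over $Q$, and then used $L^2/\tau=\eta^3/\kappa^2$ and $e^{\eta\ell}\le8/7$. The left side equals $e^{-\eta\ell_i}\pi_i^t/\pi_i^{t+1}$. Combining this with \eqref{onestep},
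\begin{equation}\label{refined}
\ell(q^t,y^t)-\ell(r_i^t,y^t)\le\frac1{\eta_t}\ln\frac{\pi_i^{t+1}}{\pi_i^t}+\min\Big\{\frac{3\bar\eta}{\kappa^{3/2}},\ \frac{600\bar\eta^2}{\kappa^2\pi_i^t}\Big\},
\end{equation}
since $\eta_t\le\bar\eta$. Put $\eta_0=\bar\eta/2$, so that $1/\eta_{t-1}-1/\eta_t=1/(\bar\eta T)$ for $1\le t\le T$. Summation by parts gives
\[
\sum_{t=1}^T\frac1{\eta_t}\ln\frac{\pi_i^{t+1}}{\pi_i^t}=\frac{\ln\pi_i^{T+1}}{\eta_T}+\frac{2\ln N}{\bar\eta}-\frac1{\bar\eta T}\sum_{t=1}^T\ln\frac1{\pi_i^t}.
\]
By \eqref{refined}, the regret against labeler $i$ is thus at most
\[
\frac{2\ln N}{\bar\eta}+\sum_{t=1}^T\Big[\min\Big\{\frac{3\bar\eta}{\kappa^{3/2}},\ \frac{600\bar\eta^2}{\kappa^2\pi_i^t}\Big\}-\frac{\ln(1/\pi_i^t)}{\bar\eta T}\Big].
\]
If $\pi_i^t\le T^{-1/8}$, the summand is nonpositive, because $\bar\eta^2\le\kappa^{3/2}\ln T/(24T)$. The other summands total at most $600\bar\eta^2T^{9/8}/\kappa^2\le25T^{1/8}\ln T/\sqrt\kappa$. Substituting $\bar\eta$ in the first term proves (b).

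It remains to compare with Theorem~\ref{thm:lower}. Always $R\le T$, so (a) gives $R=O(\rho_{\rm s})$. If $N>T$, then $\ln(NT)\le2\ln N$ and $\rho_{\rm s}=O(\rho_{\rm v})$. If $N\le T$, then $\ln(NT)\le2\ln T$ and we use (b). Its last term is $O(1)$ when $\kappa\ge\sqrt T$. Otherwise it is at most $25\kappa^{-3/4}T^{1/4}\ln T=O(\kappa^{-3/4}\sqrt{T/\ln T})$. In every case one of the two mechanisms has $R=O(\rho_{\rm v})$. \hfill$\blacksquare$

\end{document}
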